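# Minimax dimension reduction when the information lies in the dependence between the responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression of a $q$-dimensional response $\mathbf y$ on a $p$-dimensional normal covariate $\mathbf x$ when a fixed number of indices act on the mixed moments of $\mathbf y$ of a fixed order $m\ge2$. We assume that the conditional law of $\mathbf y$ satisfies a Poincaré inequality, that its lower-order mixed moments have bounded total size, and that the unknown link is smooth with a nondegenerate average derivative. The squared size $\lambda$ of this derivative may be as large as a small multiple of $q$. For $n\ge Cp\log(2+\lambda)$ observations, the minimax squared error for the effective dimension reduction (EDR) space is shown to be of order
$$\min\Big\{1,\ \frac p{n\lambda}+\frac{p\,q^m}{(n\lambda)^2}\Big\}$$
in probability. An estimator that does not use $\lambda$ attains this rate at a cost linear in $q$. For $m=2$, the result covers normal responses whose components are all pure noise. If then $\lambda\asymp q\ge n$ and $p$ is fixed, the EDR space can be estimated at rate $n$ instead of $\sqrt n$, and no faster. For $m\ge3$, the required sample size grows at least like $q^{m/2-1}$.

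**Keywords:** dimension reduction, multivariate response, conditional correlation, minimax rate, inverse regression.

## 1 Introduction

Dimension reduction for a response $\mathbf y\in\mathbb R^q$ and a covariate $\mathbf x\in\mathbb R^p$ looks for a $p\times K$ matrix $\mathbf B$, with $K<p$, such that
$$\mathbf y\perp\mathbf x\mid\mathbf B'\mathbf x.\tag{1}$$
The span of $\mathbf B$ is the EDR space of Li (1991), who estimated it by sliced inverse regression (SIR). Slicing $\mathbb R^q$ quickly becomes impractical as $q$ grows. Coudret, Girard and Saracco (2013) therefore apply SIR to each component of $\mathbf y$ and average the resulting projectors.

Their Remark 1 points out what such a strategy can miss. In an example due to Zhu, Zhu and Wen (2010), two standard normal responses have conditional correlation $\sin(\mathbf B'\mathbf x)$. Each response is independent of $\mathbf x$, although the pair identifies the EDR space. With $q$ responses, the corresponding model is
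$$\mathbf y\mid\mathbf x\sim\mathcal N_q\big(0,\mathbf R(\mathbf B'\mathbf x)\big),\tag{2}$$
where $\mathbf R$ is an unknown function with values in the correlation matrices. More generally, the signal may lie in interactions between $m$ responses. One then has to use the joint law of $\mathbf y$, and the basic question is whether a curse of dimensionality in $q$ is unavoidable.

This paper answers the question for normal covariates and the weakly dependent responses of Section 3.1. There, the mixed moments of order less than $m$ have bounded total size. Those of order $m$ are smooth functions of the indices, with a nondegenerate average derivative of squared size $\lambda$. In this class $\lambda$ is at most of order $q$, and the lower bounds allow it to reach a small multiple of $q$. We show that the number of observations needed to locate the EDR space to a small fixed accuracy is of order
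$$p+\frac{p+\sqrt p\,q^{m/2}}{\lambda}.$$
We also determine the minimax error when $n\ge Cp\log(2+\lambda)$.

Correlations turn out to be the critical case. When $\lambda\asymp q$ in model (2), a number of observations proportional to $p$ suffices, however large $q$ is. The minimax squared error is then of order $p/\{n\min(n,q)\}$. For interactions of order three or more, no method escapes a polynomial cost in $q$.

Section 2 reviews related work. Section 3 presents the model, the estimator and the main results. Section 4 describes a least favourable model, and Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2 Brief review of related approaches

### 2.1 Multivariate inverse regression

**Methods based on the joint response.** These include the k-means slicing of Setodji and Cook (2004), the moment method of Yin and Bura (2006), the projective resampling of Li, Wen and Zhu (2008), and the approach of Zhu, Zhu and Wen (2010). Their theory concerns a fixed $q$. Our use of products of responses follows Yin and Bura (2006). The recent Stein-type estimators of Tian, Wu and Feng (2025) and Tian (2026) rely on signal in the conditional mean.

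**Models for conditional correlations.** Li (2002) introduced liquid association to describe how a correlation changes with a third variable. Hoff and Niu (2012) proposed a parametric covariance regression. Li, Zeng and Zhang (2023) treated high-dimensional liquid association under sparsity and low-rank assumptions. We impose neither on $\mathbf R$.

### 2.2 Minimax theory

For a univariate response, Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023) obtained minimax rates in terms of the smallest nonzero SIR eigenvalue. Without sparsity these rates are at least $p/n$.

The form of our rate is known in a simpler problem. Suppose that a low-rank $p\times N$ matrix with singular values of order $t$ is observed in independent standard normal noise. Cai and Zhang (2018) showed that its column space can be estimated with optimal squared error $p/t^2+pN/t^4$; see also Cai, Li, Chi, Poor and Chen (2021). Formally, we have $t^2=n\lambda$ and $N\asymp q^m$. For $m=2$, the scale $n\lambda\asymp q$ also appears in the covariance testing problem of Cai and Ma (2013).

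Neither of our bounds follows from these results. The $N$ products come from only $q$ numbers per observation, so their errors are far from independent. Moreover, the unknown nonlinear link creates a sampling error of order $p/n$, which can be much larger than the rate to be attained.

## 3 An inverse regression approach based on mixed moments

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $P_{\mathbf B,\boldsymbol\Sigma}$ be the $\boldsymbol\Sigma$-orthogonal projector on $\mathrm{Span}(\mathbf B)$, where $\boldsymbol\Sigma=\mathbb V(\mathbf x)$. The loss is
$$\ell(\widehat{\mathbf B},\mathbf B)=K-\mathrm{Trace}(P_{\widehat{\mathbf B},\boldsymbol\Sigma}P_{\mathbf B,\boldsymbol\Sigma}).$$
It is the sum of the squared sines of the principal angles, and its square root is a distance between subspaces.

### 3.1 Population version

For $S\subset\{1,\dots,q\}$, let $y_S=\prod_{j\in S}y^{(j)}$. Let $\varphi_k(\mathbf y)=(y_S)_{|S|=k}$. Fix $m\ge2$ and put $\varphi=\varphi_m$, a vector of dimension $N=\binom qm$. The class $\mathcal P_m(\lambda,L)$ consists of the models satisfying (1) and the following assumptions.

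- **(A1)** $\mathbf x\sim\mathcal N_p(\mu,\boldsymbol\Sigma)$, where $\mu$ and the invertible matrix $\boldsymbol\Sigma$ are unknown. We normalize $\mathbf B'\boldsymbol\Sigma\mathbf B=\mathbf I_K$ and put $\mathbf z=\mathbf B'(\mathbf x-\mu)$.
- **(A2)** For every smooth $f$, $\mathbb V(f(\mathbf y)\mid\mathbf x)\le L\,\mathbb E(|\nabla f(\mathbf y)|^2\mid\mathbf x)$. In addition, $\sum_{1\le|S|<m}\mathbb E(y_S\mid\mathbf x)^2\le L$.
- **(A3)** The link $g(\mathbf z)=\mathbb E(\varphi(\mathbf y)\mid\mathbf z)$ has continuous partial derivatives of orders $1,\dots,s$, where $s=\lceil K/2\rceil$. Their Euclidean norms are at most $L\sqrt\lambda$.
- **(A4)** The $N\times K$ matrix $\mathbb E\nabla g(\mathbf z)$ has $K$ singular values at least equal to $\sqrt\lambda$.

The Poincaré inequality in (A2) expresses weak dependence. Assumption (A4) plays the role of the coverage condition of SIR. Model (2) satisfies (A2) with $m=2$ when $\|\mathbf R\|\le L$, and $g$ then lists the correlations. If $\mathbf R^{-1}$ is also bounded, $\lambda$ has the order of the average Fisher information on $\mathbf z$ in one response vector.

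**Lemma 1.** *Under (A1)–(A4), there is a constant $C$, depending only on $m$ and $L$, such that*
$$\|\mathbb V(\varphi(\mathbf y)\mid\mathbf x)\|\le C,\qquad |g|^2\le Cq,\qquad\lambda\le Cq.$$
*The first two bounds use only (A2). Moreover,*
$$\mathbf C:=\mathrm{Cov}(\mathbf x,\varphi(\mathbf y))=\boldsymbol\Sigma\mathbf B\,(\mathbb E\nabla g)',$$
*so that the range of $\boldsymbol\Sigma^{-1}\mathbf C\mathbf C'$ is the EDR space.*

The proof is given in Appendix A.1.

### 3.2 Sample version

Split $n$ independent observations into five subsamples of size $n_0=\lfloor n/5\rfloor$. On a batch of $k$ pairs of observations, define the *paired covariance* of two vectors $a$ and $b$ by
$$\frac1{2k}\sum_{i=1}^k(a_{2i}-a_{2i-1})(b_{2i}-b_{2i-1})'.$$
The procedure uses a small constant $\epsilon>0$ and a large integer $\kappa$, which depend only on $K,m,L$. If the sample is too small for a step to be defined, it returns an arbitrary subspace.

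**Standardization step.** Standardize $\mathbf x$ with the empirical mean and covariance matrix of the first subsample. The other steps use these coordinates.

**Reduction step.** Put $p_j=K+\lfloor(p-K)/8^j\rfloor$, and let $J$ be the first index such that $p_J=K$. Start from $E_0=\mathbb R^p$, and write $P_j$ for the orthogonal projector on $E_j$.

For $j=0,\dots,J-1$, take two new batches of $k_j=\lfloor n_0/2^{j+3}\rfloor$ pairs from the second subsample. Compute on them the paired covariances $\widehat{\mathbf C}_1$ and $\widehat{\mathbf C}_2$ of $P_j\mathbf x$ and $\varphi(\mathbf y)$. Let $E_{j+1}\subset E_j$ be spanned by $p_{j+1}$ leading left singular vectors of $\widehat{\mathbf C}_1\widehat{\mathbf C}_2'$.

**Compression step.** Rotate the coordinates so that $\mathbf x=(\mathbf u',\mathbf w')'$, where $\mathbf u$ contains the $K$ coordinates in $E_J$. On the third and fourth subsamples, compute the paired covariances $\widehat{\mathbf M}_1$ and $\widehat{\mathbf M}_2$ of $\varphi(\mathbf y)$ and $\mathbf u$. Define a $K$-dimensional response and a $K\times K$ matrix by
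$$\mathbf t=\widehat{\mathbf M}_1'\varphi(\mathbf y),\qquad\widehat{\mathbf J}=\widehat{\mathbf M}_1'\widehat{\mathbf M}_2.$$

**Slicing step.** From the last subsample, take $T=\lfloor n_0/(2\kappa p)\rfloor$ disjoint batches of sizes
$$n_l=\kappa p+\lfloor n_02^{l-T-2}\rfloor,\qquad l=1,\dots,T.$$
Start from the $(p-K)\times K$ matrix $\boldsymbol\Gamma_0=0$. On batch $l$, proceed as follows.

1. Compute $\tilde{\mathbf z}=\mathbf u+\boldsymbol\Gamma_{l-1}'\mathbf w$. Keep the observations for which $\tilde{\mathbf z}\in\mathcal Q=[-1/\epsilon,1/\epsilon]^K$.
2. Cut $\mathcal Q$ into $H^K$ equal cubes, where $H=\lfloor(n_l/\kappa)^{1/K}\rfloor$. Let $\Pi$ be the least squares projector on the piecewise polynomials in $\tilde{\mathbf z}$ of degree at most $s$.
3. Stack the retained $\mathbf w_i'$ and $\mathbf t_i'$ in matrices $\mathbf W$ and $\mathbf T$. If $\mathbf W'(\mathbf I-\Pi)\mathbf W$ has an eigenvalue below $n_l/8$, set $\boldsymbol\Gamma_l=\boldsymbol\Gamma_{l-1}$.
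4. Otherwise, compute $\widehat{\boldsymbol\Theta}=\{\mathbf W'(\mathbf I-\Pi)\mathbf W\}^{-1}\mathbf W'(\mathbf I-\Pi)\mathbf T$. Let $\boldsymbol\Gamma_l$ be the projection of $\boldsymbol\Gamma_{l-1}+\widehat{\boldsymbol\Theta}(\widehat{\mathbf J}')^{-1}$ on the Frobenius ball of radius $\epsilon$.

The estimator $\widehat{\mathbf B}$ is the coefficient matrix of $\mathbf u+\boldsymbol\Gamma_T'\mathbf w$ in the original coordinates.

*Remark 1.* The responses enter only through the inner products $\varphi(\mathbf y_i)'\varphi(\mathbf y_k)$. Each is the $m$th elementary symmetric polynomial of the $q$ numbers $y_i^{(j)}y_k^{(j)}$, and takes $O(mq)$ operations. The total cost is thus polynomial in $n$ and $p$, and linear in $q$.

*Remark 2.* Reducing the dimension gradually is an idea used by Lai, Rao and Vempala (2016) in robust estimation. Here it allows a sharp analysis with second moments only. The slicing step iterates a partially linear regression in the sense of Robinson (1988). As in Xia, Tong, Li and Zhu (2002), smoothing is done along the current indices.

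### 3.3 Minimax results

Define
$$\rho=\frac p{n\lambda}+\frac{p\,q^m}{(n\lambda)^2}.$$

**Theorem 1.** *Fix $K\ge1$, $m\ge2$, $L\ge1$ and $\alpha\in(0,1)$. There are constants $C,c>0$ such that, for all $n$, $p>K$, $q\ge m$ and $\lambda>0$, and every model in $\mathcal P_m(\lambda,L)$,*
$$\mathbb P\Big(\ell(\widehat{\mathbf B},\mathbf B)\le C\big(\rho+e^{-cn/p}\big)\Big)\ge1-\alpha.$$

The proof is given in Appendix A.2.

**Theorem 2.** *Fix $K\ge1$ and $m\ge2$. There are constants $L_0,c>0$ with the following property. Suppose that*
$$L\ge L_0,\qquad p>K,\qquad q\ge2mK,\qquad0<\lambda\le\frac q{17mK}.\tag{3}$$
*Then every estimator $\widetilde{\mathbf B}$ satisfies*
$$\sup_{\mathcal P_m(\lambda,L)}\mathbb P\big(\ell(\widetilde{\mathbf B},\mathbf B)\ge c\min(1,\rho)\big)\ge\frac14.$$
*If $n\le(p-K)/2$, then $\min(1,\rho)$ can be replaced by $1$. These bounds hold even when $\mu=0$ and $\boldsymbol\Sigma=\mathbf I_p$ are known. For $m=2$, they hold within the normal model (2).*

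The proof is given in Appendix A.5.

When $n\ge Cp\log(2+\lambda)$ with $C$ large enough, $e^{-cn/p}$ is bounded by a multiple of $p/(n\lambda)$. The two theorems therefore give the following result.

**Corollary 1.** *Fix $K,m,L$ and assume (3).*

1. *If $n\ge Cp\log(2+\lambda)$, the minimax rate in probability over $\mathcal P_m(\lambda,L)$ is $\min(1,\rho)$.*
2. *Fix a sufficiently small $\delta>0$. The least sample size for which some estimator has loss at most $\delta$ with probability at least $0.9$, throughout this class, is of order $p+(p+\sqrt p\,q^{m/2})/\lambda$.*

### 3.4 Discussion on the number of responses

Take $\lambda\asymp q$, the largest order allowed by Lemma 1. Under the conditions of the first part of Corollary 1, the minimax rate is
$$\min\Big\{1,\ \frac p{nq}+\frac{p\,q^{m-2}}{n^2}\Big\}.$$

For $m=2$, it improves with $q$ until $q\asymp n$ and then stays at $p/n^2$. For fixed $p$ and $q\ge n$, the principal angles are $O_P(1/n)$, even if every component of $\mathbf y$ is independent of $\mathbf x$.

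For $m\ge3$, the rate is best at $q\asymp n^{1/(m-1)}$ and deteriorates afterwards. Uniformly consistent estimation is impossible once $q^{m-2}$ is of order $n^2/p$.

Projective resampling uses linear combinations of the responses, and the usual advice is to take more than $n$ of them. The next result shows that the necessary number also depends on $q$.

**Proposition 1.** *Let $m=2$ and assume (3). Suppose that an estimator uses $\mathbf y$ only through $Q$ linear combinations, common to all observations and chosen independently of the sample. Then, for some model (2) in $\mathcal P_2(\lambda,L)$, its loss is at least*
$$c\min\Big\{1,\frac{p\,q^2}{n\lambda Q^2}\Big\}$$
*with probability at least $1/4$, where $c>0$ depends only on $K$.*

The proof is given in Appendix A.6. For $\lambda\asymp q\ge n$, attaining $p/n^2$ thus requires $Q$ to be at least of order $\sqrt{nq}$, even if the combinations are analyzed jointly.

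## 4 A least favourable model

Assume (3). Put
$$d=\lfloor q/(mK)\rfloor\ge2,\qquad D=d^{m-1},\qquad\theta=\sqrt{e\lambda/d}\le1/2.$$

We first define a group of $md$ responses. It depends on a number $\vartheta\in[-1/2,1/2]$ and on a $d\times D$ matrix $\mathbf A$ with orthonormal rows. If $m=2$, let $\omega_1\sim\mathcal N_d(0,\mathbf I_d)$. If $m\ge3$, let $\omega_1,\dots,\omega_{m-1}$ be independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The group is $(\omega_1,\dots,\omega_{m-1},\mathbf v)$, where
$$\mathbf v=\vartheta\mathbf AU+\sqrt{1-\vartheta^2}\,\varepsilon,\qquad U=\omega_1\otimes\dots\otimes\omega_{m-1},\tag{4}$$
and $\varepsilon\sim\mathcal N_d(0,\mathbf I_d)$ is independent of the rest. In both cases, $\mathbb EUU'=\mathbf I_D$.

Given $\mathbf x\sim\mathcal N_p(0,\mathbf I_p)$, the response consists of $K$ independent groups, completed by $q-mKd$ independent standard normal variables. Group $k$ uses $\vartheta=\theta\sin z_k$. For $m=2$, this is a model of the form (2). Each group repeats a damped version of the example of Zhu, Zhu and Wen (2010) $d$ times, and then rotates one half of its responses.

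**Lemma 2.** *There is a set $\mathcal A$, of probability at least $3/4$ under the uniform law of $\mathbf A$, such that this model belongs to $\mathcal P_m(\lambda,L_0)$ whenever the matrices of all groups lie in $\mathcal A$. Here $L_0$ depends only on $K$ and $m$. For $m=2$, the set $\mathcal A$ contains all orthogonal matrices.*

The proof is given in Appendix A.3.

Fix the matrices of groups $2,\dots,K$ in $\mathcal A$. For $\gamma\in\mathbb R^{p-K}$, let $\mathbf B_\gamma$ be defined by
$$z_1=\frac{x^{(1)}+\sum_l\gamma_lx^{(K+l)}}{\sqrt{1+|\gamma|^2}},\qquad z_k=x^{(k)}\quad(2\le k\le K).$$
Draw the matrix $\mathbf A$ of the first group uniformly, once for the whole sample.

**Lemma 3.** *When $\mathbf A$ is not observed, the Fisher information of the whole sample on each coordinate of $\gamma$ is at most*
$$C\min\{n\lambda,\ (n\lambda)^2/q^m\},$$
*where $C$ depends only on $K$ and $m$.*

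The proof is given in Appendix A.4. It rewrites the score by integration by parts on the orthogonal group. This is in the spirit of the Stein kernel representations of scores in Nourdin, Peccati and Swan (2014).

*Remark 3.* For $m=2$, the link cannot be estimated in this model when $n=o(q)$. The likelihood is unchanged if $\mathbf A$ is replaced by $-\mathbf A$ on the orthogonal complement of $U_1,\dots,U_n$. Hence every estimator satisfies $\mathbb E\|\widehat{\mathbf A}-\mathbf A\|_F^2\ge d-n$, while $\|\mathbf A\|_F^2=d$. Theorem 1 nevertheless gives the EDR space at rate $n$ when $\lambda\asymp q$ and $p$ is fixed.

## 5 Concluding remarks

Under (A1)–(A4), the cost of information that marginal regressions miss is governed by the order of the interactions that carry it. Correlations of total strength $\lambda\asymp q$ can be exploited for any $q$. Higher orders require a sample size that grows polynomially with $q$.

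The results have three main limitations. The covariate is normal, and $K$ and $m$ are fixed and known. Assumption (A4) excludes even links, as the coverage condition of SIR does. Finally, for $(p-K)/2<n<Cp\log(2+\lambda)$, our two bounds on the error need not match. This last gap does not affect the sample size in Corollary 1.

## A Proofs

### A.1 Proof of Lemma 1

Work conditionally on $\mathbf x$. Let $c_k=\|\mathbb E\varphi_k\varphi_k'\|$, with $c_0=1$. For $f=a'\varphi_k$, each partial derivative of $f$ is a linear form in $\varphi_{k-1}$. Each coefficient of $a$ appears in $k$ of these forms. Thus $\mathbb E|\nabla f|^2\le kc_{k-1}|a|^2$, and (A2) gives
$$\|\mathbb V(\varphi_k)\|\le Lkc_{k-1}\quad(k\le m),\qquad c_k\le Lkc_{k-1}+L\quad(k<m).$$
The first bound follows by induction. By the Cauchy–Schwarz inequality,
$$m|g|^2\le\sum_{j=1}^q|\mathbb E(y^{(j)}\varphi_{m-1})|^2\le qc_1c_{m-1}.$$

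Now remove the conditioning. Gaussian integration by parts gives $\mathbb E\nabla g=\mathbb E(g\mathbf z')$. Together with (A4), this yields $\lambda\le Cq$. The expression of $\mathbf C$ follows from $\mathbb E(\mathbf x-\mu\mid\mathbf z)=\boldsymbol\Sigma\mathbf B\mathbf z$. $\square$

### A.2 Proof of Theorem 1

Constants $C$, and those implicit in $O(\epsilon)$, depend only on $K,m,L$. Constants $C_\alpha$ may also depend on $\alpha,\epsilon,\kappa$. Put
$$\rho_0=\rho+\frac pn,\qquad\tau^2=\frac1\lambda+\frac N{n\lambda^2},\qquad\xi=\varphi(\mathbf y)-g(\mathbf z).$$
We have $p\tau^2/n\le\rho$. Since $\lambda\le Cq$ and $m\ge2$, we also have $p/n^2\le C\rho$.

We may assume that $\rho_0$ is below any prescribed constant depending on $K,m,L,\alpha$. Otherwise $\rho+e^{-cn/p}$ is bounded below, and the result follows from $\ell\le K$.

**Standardization.** Keep the notation $\mu,\boldsymbol\Sigma,\mathbf B,\mathbf C$ in the new coordinates. By standard bounds for Gaussian matrices (Vershynin, 2018), with probability at least $1-\alpha/4$,
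$$|\mu|+\|\boldsymbol\Sigma-\mathbf I_p\|\le C_\alpha\sqrt{p/n}\le\epsilon.\tag{5}$$
Condition on a first subsample satisfying (5). Writing $\sigma_k$ for the $k$th singular value, we have $\sigma_K(\mathbf C)\ge\sqrt\lambda/2$ and $\|\mathbf C\|_F^2\le C\lambda$.

**Reduction.** Condition on $E_j$ and put $\mathbf C_{(j)}=P_j\mathbf C$. Both paired covariances are unbiased for $\mathbf C_{(j)}$.

Let a bar denote the difference within a pair, divided by $\sqrt2$. For a unit vector $a\in E_j$, Lemma 1 gives
$$\mathbb V(\widehat{\mathbf C}_i'a)\preceq\frac1{k_j}\Big(\mathbb E\{(a'\bar{\mathbf x})^2\bar g\bar g'\}+C\mathbf I_N\Big).$$
The first matrix in the parentheses has trace at most $C\lambda$, by (A3).

Let $\mathbf Z=\widehat{\mathbf C}_1\widehat{\mathbf C}_2'-\mathbf C_{(j)}\mathbf C_{(j)}'$. The two batches are independent. Hence, for unit vectors $a,b\in E_j$,
$$\mathbb E(a'\mathbf Zb)^2\le C\frac{\lambda+1}{k_j}\big(|\mathbf C_{(j)}'a|^2+|\mathbf C_{(j)}'b|^2\big)+C\frac{\lambda^2+N}{k_j^2}.\tag{6}$$

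Let $\mathbf V$ have $K$ orthonormal columns in $E_j$ whose span contains the range of $\mathbf C_{(j)}$. For $j<J$, we have $p_j\le Cp8^{-j}$ and $k_j\ge n2^{-j}/C$. Summing (6) over orthonormal bases gives
$$\frac{\mathbb E\|\mathbf Z\|_F^2}{p_j}+\mathbb E\|\mathbf Z\mathbf V\|_F^2\le C\lambda^2p_j\Big(\frac1{k_j}+\frac1{k_j\lambda}+\frac N{(k_j\lambda)^2}\Big)\le C\lambda^2\rho_02^{-j}.\tag{7}$$

The matrix $\mathbf C_{(j)}\mathbf C_{(j)}'$ has rank at most $K$, and $p_{j+1}+1-K\ge p_j/C$. Weyl's inequality therefore gives
$$\|(P_j-P_{j+1})\widehat{\mathbf C}_1\widehat{\mathbf C}_2'\|\le\sigma_{p_{j+1}+1-K}(\mathbf Z)\le C\|\mathbf Z\|_F/\sqrt{p_j}.$$
It follows that
$$\sigma_K(\mathbf C_{(j)})\,\|\mathbf C_{(j)}-\mathbf C_{(j+1)}\|_F\le\|(P_j-P_{j+1})\mathbf C_{(j)}\mathbf C_{(j)}'\mathbf V\|_F\le X_j,$$
where $X_j=C\|\mathbf Z\|_F/\sqrt{p_j}+\|\mathbf Z\mathbf V\|_F$.

By (7) and Markov's inequality, $\sum_jX_j\le C_\alpha\lambda\sqrt{\rho_0}$ with probability at least $1-\alpha/4$. On this event, since $\rho_0$ is small, induction gives $\sigma_K(\mathbf C_{(j)})\ge\sqrt\lambda/4$ for every $j$. Therefore
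$$\|(\mathbf I-P_J)\mathbf C\|_F\le C_\alpha\sqrt{\lambda\rho_0}.$$
Lemma 1, (A4) and (5) now imply $\|(\mathbf I-P_J)\mathbf B\|_F\le C_\alpha\sqrt{\rho_0}$. The EDR space is thus that of an index
$$\mathbf z_*=\mathbf u+\boldsymbol\Gamma_*'\mathbf w,\qquad\|\boldsymbol\Gamma_*\|_F\le\epsilon.$$
We condition on a second subsample for which this holds.

**Compression.** Write $\{g(\mathbf z)-\mathbb Eg\}/\sqrt\lambda=G(\mathbf z_*)$. Since $\mathbb V(\mathbf z_*)=\mathbf I_K+O(\epsilon)$, the derivatives of $G$ of orders $1,\dots,s$ are bounded by $C$. Moreover, $\mathbf M=\mathbb E\nabla G$ satisfies $\mathbf M'\mathbf M\succeq\mathbf I_K/2$.

Decompose $\widehat{\mathbf M}_i/\sqrt\lambda=\mathbf M_i+\boldsymbol\Xi_i$. The two terms are the paired covariances of $G$ and of $\xi/\sqrt\lambda$ with $\mathbf u$. We have
$$\mathbb E\mathbf M_i=\mathbf M\,\mathrm{Cov}(\mathbf z_*,\mathbf u)=\mathbf M+O(\epsilon),\qquad\mathbb E\|\mathbf M_i-\mathbb E\mathbf M_i\|_F^2\le C/n.$$
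Each column of $\boldsymbol\Xi_i$ is centered, with covariance at most $C\mathbf I_N/(n\lambda)$. By independence of the subsamples, $\mathbf M_1'\boldsymbol\Xi_2$ and $\boldsymbol\Xi_1'\mathbf M_2$ have mean squared norm at most $C/(n\lambda)$. That of $\boldsymbol\Xi_1'\boldsymbol\Xi_2$ is at most $CN/(n\lambda)^2$.

As $\rho_0$ is small, Markov's inequality shows that, with probability at least $1-\alpha/4$,
$$\begin{gathered}\|\mathbf M_1-\mathbf M\|_F+\|\widehat{\mathbf J}/\lambda-\mathbf M'\mathbf M\|\le C\epsilon,\\ \frac{\|\widehat{\mathbf M}_1\|_F^2}{\lambda^2}\le C_\alpha\tau^2,\qquad\mathbb E\big(|\boldsymbol\Xi_1'G(\mathbf z_*)|^2\mid\boldsymbol\Xi_1\big)\le\frac{C_\alpha}{n\lambda}.\end{gathered}\tag{8}$$
In the last bound, $\mathbf z_*$ is the index of a new observation. Condition on subsamples satisfying (8).

Dividing both $\mathbf t$ and $\widehat{\mathbf J}$ by $\lambda$ leaves the algorithm unchanged, and we do so from now on. Up to an additive constant, which $\mathbf I-\Pi$ removes,
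$$\mathbf t=F(\mathbf z_*)+b+\eta,\qquad F=\mathbf M_1'G,\quad b=\boldsymbol\Xi_1'G(\mathbf z_*),\quad\eta=\widehat{\mathbf M}_1'\xi/\lambda.$$
The derivatives of $F$ of orders $1,\dots,s$ are bounded by $C$. Furthermore,
$$\mathbb E|b|^2\le C_\alpha\rho,\qquad\mathbb E(\eta\mid\mathbf x)=0,\qquad\mathbb E(|\eta|^2\mid\mathbf x)\le C_\alpha\tau^2.$$

**Slicing.** Condition on $\boldsymbol\Gamma_{l-1}$. Put $\Delta=\boldsymbol\Gamma_*-\boldsymbol\Gamma_{l-1}$ and $\delta=\|\Delta\|_F\le2\epsilon$.

The vector $\mathbf w_\circ=\mathbf w-\mathbb E(\mathbf w\mid\tilde{\mathbf z})$ is centered normal and independent of $\tilde{\mathbf z}$. Its covariance lies between $\mathbf I/2$ and $2\mathbf I$. We can write $\mathbf z_*=\zeta+\Delta'\mathbf w_\circ$, where $\zeta$ is an affine function of $\tilde{\mathbf z}$ with Lipschitz constant at most $2$. Since $\Pi$ reproduces affine functions, $(\mathbf I-\Pi)\mathbf W=(\mathbf I-\Pi)\mathbf W_\circ$.

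Let $\mathbf J_0=\mathbb E\{\nabla F(\mathbf z_*)\mid\tilde{\mathbf z}\in\mathcal Q\}$. Chebyshev's inequality gives $\mathbb P(\tilde{\mathbf z}\notin\mathcal Q)\le C\epsilon$. With (8), this implies
$$\|\widehat{\mathbf J}^{-1}\|\le C,\qquad\|\mathbf J_0'(\widehat{\mathbf J}')^{-1}-\mathbf I_K\|\le C\epsilon.\tag{9}$$

Define $r=F(\mathbf z_*)-F(\zeta)-\mathbf J_0\Delta'\mathbf w_\circ$. Then $|r|\le C|\Delta'\mathbf w_\circ|$. Gaussian integration by parts in $\mathbf w_\circ$, together with the definition of $\mathbf J_0$, gives
$$\mathbb E\big(\mathbb I[\tilde{\mathbf z}\in\mathcal Q]\,\mathbf w_\circ r'\big)=0.\tag{10}$$

Let $\mathbf F,\mathbf r,\mathbf b,\boldsymbol\eta$ stack the retained values of $F(\zeta),r,b,\eta$. Up to the constant term,
$$\mathbf T=\mathbf W_\circ\Delta\mathbf J_0'+\mathbf F+\mathbf r+\boldsymbol\eta+\mathbf b.$$
When the update is carried out, the eigenvalue condition gives
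$$\|\widehat{\boldsymbol\Theta}-\Delta\mathbf J_0'\|_F\le\frac8{n_l}\|\mathbf W_\circ'(\mathbf I-\Pi)(\mathbf F+\mathbf r+\boldsymbol\eta)\|_F+\sqrt{\frac8{n_l}}\,\|\mathbf b\|_F.\tag{11}$$
We bound the terms on the right without restricting to that event.

- Taylor's formula on each cube gives $\|(\mathbf I-\Pi)\mathbf F\|_F^2\le C_\alpha n_l^{1-2s/K}\le C_\alpha$. Since $\mathbf w_\circ$ is independent of $\tilde{\mathbf z}$, we get $\mathbb E\|\mathbf W_\circ'(\mathbf I-\Pi)\mathbf F\|_F^2\le C_\alpha p$.
- Given the covariates, the $\eta_i$ are independent and centered. Hence $\mathbb E\|\mathbf W_\circ'(\mathbf I-\Pi)\boldsymbol\eta\|_F^2\le C_\alpha n_lp\tau^2$.
- By (10), $\mathbb E\|\mathbf W_\circ'\mathbf r\|_F^2\le Cn_lp\delta^2\le Cn_l^2\delta^2/\kappa$.
- The rank of $\Pi$ is at most $Cn_l/\kappa$, and $p\le n_l/\kappa$. Conditioning on the $\tilde{\mathbf z}_i$ gives $\mathbb E\|\Pi\mathbf W_\circ\|^4\le C(n_l/\kappa)^2$. Also, $\mathbb E\|\mathbf r\|_F^4\le Cn_l^2\delta^4$. Thus $\mathbb E\|\mathbf W_\circ'\Pi\mathbf r\|_F^2\le Cn_l^2\delta^2/\kappa$.

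It remains to control skipped updates. With probability at least $1-C\epsilon$, at least $3n_l/4$ observations are retained. For large $\kappa$, the matrix $\mathbf W_\circ'(\mathbf I-\Pi)\mathbf W_\circ$ is then conditionally Wishart, with at least $n_l/2$ degrees of freedom. The usual bound on the smallest singular value of a Gaussian matrix shows that the update is skipped with probability at most $C\epsilon+e^{-\kappa/200}$. In that case the error remains $\delta$.

The projection on the ball cannot increase the distance to $\boldsymbol\Gamma_*$. Combining (9), (11) and the preceding bounds gives
$$\mathbb E\big(\|\boldsymbol\Gamma_l-\boldsymbol\Gamma_*\|_F^2\mid\boldsymbol\Gamma_{l-1}\big)\le C\Big(\epsilon+\frac1\kappa\Big)\delta^2+C_\alpha\Big(\frac{p\tau^2}{n_l}+\frac p{n_l^2}+\rho\Big).$$
Choose $\epsilon$ and $\kappa$ so that the coefficient of $\delta^2$ is at most $1/8$. Since $n_l\ge n_02^{l-T-2}$, the last term is at most $C_\alpha4^{T-l}\rho$. Iterating,
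$$\mathbb E\|\boldsymbol\Gamma_T-\boldsymbol\Gamma_*\|_F^2\le8^{-T}+C_\alpha\rho\sum_{l\le T}2^{l-T}\le C_\alpha\big(\rho+e^{-cn/p}\big).$$
By (5), $\ell(\widehat{\mathbf B},\mathbf B)\le C\|\boldsymbol\Gamma_T-\boldsymbol\Gamma_*\|_F^2$. A last application of Markov's inequality, at level $\alpha/4$, completes the proof. $\square$

### A.3 Proof of Lemma 2

From now on, constants depend only on $K$ and $m$. We first verify (A2), uniformly in the parameters $\vartheta_1,\dots,\vartheta_K\in[-1/2,1/2]$ of the groups. For $m=2$, the response is centered normal with covariance at most $3\mathbf I_q/2$, so (A2) holds for every $\mathbf A$. Suppose that $m\ge3$.

**Poincaré inequality.** View $\mathbf A$ as an $m$-linear form on $\mathbb R^d$, and let $\|\mathbf A\|_*$ be its supremum over unit vectors. Let $\mathbf G$ be a standard normal $d\times D$ matrix. A net argument gives $\mathbb E\|\mathbf G\|_*\le C\sqrt d$.

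In the polar decomposition $\mathbf G=(\mathbf G\mathbf G')^{1/2}\mathbf A$, the factors are independent and $\mathbf A$ is uniform. Thus $\mathbb E(\mathbf G\mid\mathbf A)=a\mathbf A$, where $a$ is the expected average singular value of $\mathbf G$. The expected averages of the second and fourth powers of these singular values are $D$ and $D(D+d+1)$. Hölder's inequality gives $a\ge\sqrt{D/3}$. By Jensen's inequality,
$$\mathbb E\|\mathbf A\|_*\le Cd^{-(m-2)/2}.\tag{12}$$

The product law of $(\omega_1,\dots,\omega_{m-1},\varepsilon)$ has Poincaré constant at most $2$. If $\|\mathbf A\|_*\le Cd^{-(m-2)/2}$, the map sending this vector to the group (4) has a differential of norm at most $C$ on its support. The group then has Poincaré constant at most $C$.

**Lower-order moments.** Consider a set $S$ of $k$ responses in one group, where $1\le k<m$. Let $r$ be the number of them that belong to $\mathbf v$.

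If $r=0$, then $\mathbb Ey_S=0$ by symmetry. If $r$ is odd, some block $\omega_j$ is not represented in $S$. Changing the sign of that block shows again that $\mathbb Ey_S=0$.

Let $r\ge2$. Write $e_r$ for the $r$th elementary symmetric polynomial, $\circ$ for the coordinatewise product, and $\omega$ for the concatenation of the blocks. Let $(\tilde\omega,\tilde U)$ be an independent copy of $(\omega,U)$. Summing over all sets with the given $k$ and $r$,
$$\sum_S(\mathbb Ey_S)^2=\vartheta^{2r}\,\mathbb E\{e_r(\mathbf AU\circ\mathbf A\tilde U)\,e_{k-r}(\omega\circ\tilde\omega)\mid\mathbf A\}.\tag{13}$$

The sum is empty if $r>d$. Otherwise, realize $\mathbf A$ as the first $d$ rows of a uniform orthogonal matrix $\mathbf O$. The rows of $\mathbf O$ are exchangeable. When averaging (13) over $\mathbf A$, we may therefore replace $\mathbf A$ by $\mathbf O$ and multiply by $\binom dr/\binom Dr\le(d/D)^r$.

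Newton's identities give $|e_r(t)|\le C(|\sum_at_a|+|t|)^r$. For $t=\mathbf OU\circ\mathbf O\tilde U$, the sum $\sum_at_a$ equals $\prod_j\omega_j'\tilde\omega_j$. Each coordinate of $t$ has bounded moments of every fixed order. Hence both $\sum_at_a$ and $|t|$ are $O(\sqrt D)$ in every fixed moment norm. For $t=\omega\circ\tilde\omega$, the same quantities are $O(\sqrt d)$.

The average of the coefficient of $\vartheta^{2r}$ in (13) is therefore at most
$$C(d/D)^rD^{r/2}d^{(k-r)/2}=Cd^{\{k-r(m-2)\}/2}\le C,\tag{14}$$
because $k\le m-1\le2(m-2)$.

Markov's inequality, applied to (12) and (14), provides the set $\mathcal A$. The Poincaré inequality tensorizes over the independent groups, and the mixed moments factorize. This proves (A2).

**The link.** Let $m\ge2$. The noise $\varepsilon$ does not contribute to mixed moments. Hence $\mathbb E\varphi(\mathbf y)$ is a vector-valued polynomial of degree at most $m$ in $(\vartheta_1,\dots,\vartheta_K)$. By Lemma 1, its norm is at most $C\sqrt q$ on $[-1/2,1/2]^K$. Its derivatives obey the same bound, by equivalence of norms on polynomials of bounded degree.

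After the substitution $\vartheta_k=\theta\sin z_k$, all derivatives of orders $1,\dots,s$ are bounded by $C\theta\sqrt q\le C\sqrt\lambda$. This is (A3).

Finally, consider the products containing one response from each of the $m$ blocks of group $k$. Their conditional means are the entries of $\theta\sin(z_k)\mathbf A$. Since $\|\mathbf A\|_F^2=d$ and $\mathbb E\cos z_k=e^{-1/2}$, these coordinates alone give
$$(\mathbb E\nabla g)'(\mathbb E\nabla g)\succeq\frac{\theta^2d}e\mathbf I_K=\lambda\mathbf I_K.$$
This is (A4). $\square$

### A.4 Proof of Lemma 3

Only the conditional law of the vectors $\mathbf v_1,\dots,\mathbf v_n$ of the first group depends on $\gamma$. Condition on all other observed variables. For observation $i$, write $\vartheta_i=\theta\sin z_{i1}$ and $\sigma_i^2=1-\vartheta_i^2\ge3/4$.

A dot denotes differentiation in one coordinate of $\gamma$. The derivative of the first column of $\mathbf B_\gamma$ has norm at most one, so $\mathbb E\dot\vartheta_i^2\le\theta^2$.

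If $\mathbf A$ is revealed, the information is
$$\sum_i\mathbb E\,\dot\vartheta_i^2\Big(\frac{|\mathbf AU_i|^2}{\sigma_i^2}+\frac{2d\vartheta_i^2}{\sigma_i^4}\Big)\le Cn\theta^2d\le Cn\lambda.$$
Hiding $\mathbf A$ cannot increase it. This proves the first bound.

Let $f_{\mathbf A}$ be the normal density of $(\mathbf v_1,\dots,\mathbf v_n)$ given $\mathbf A$, and let $f=\mathbb E_{\mathbf A}f_{\mathbf A}$. Write $\partial_{ia}$ for the derivative in coordinate $a$ of $\mathbf v_i$. Then
$$\frac{\partial f_{\mathbf A}}{\partial\vartheta_i}=-\sum_a(\mathbf AU_i)_a\,\partial_{ia}f_{\mathbf A}-\vartheta_i\sum_a\partial_{ia}^2f_{\mathbf A},\qquad\nabla_{\mathbf A}f_{\mathbf A}=-\sum_k\vartheta_k(\nabla_{\mathbf v_k}f_{\mathbf A})U_k'.\tag{15}$$

For every $d\times D$ matrix $\mathbf E$ and every smooth function $\psi$, we claim that
$$(D-1)\,\mathbb E_{\mathbf A}\{\langle\mathbf E,\mathbf A\rangle\psi\}=\mathbb E_{\mathbf A}\{\langle\mathbf E,\nabla\psi\rangle-\mathrm{Trace}(\mathbf A'\mathbf E\mathbf A'\nabla\psi)\}.\tag{16}$$
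For $b<c$, let $\mathbf X_{bc}$ be the $D\times D$ matrix with entries $1$ at $(b,c)$, $-1$ at $(c,b)$, and zero elsewhere. The operators $\mathcal L_{bc}\psi=\langle\nabla\psi,\mathbf A\mathbf X_{bc}\rangle$ generate rotations, so they are antisymmetric under the uniform law. We have
$$\sum_{b<c}\mathbf X_{bc}^2=-(D-1)\mathbf I_D,\qquad\sum_{b<c}\langle\mathbf P,\mathbf X_{bc}\rangle\langle\mathbf Q,\mathbf X_{bc}\rangle=\langle\mathbf P,\mathbf Q\rangle-\mathrm{Trace}(\mathbf P\mathbf Q).$$
The first identity gives $\sum\mathcal L_{bc}^2\langle\mathbf E,\mathbf A\rangle=-(D-1)\langle\mathbf E,\mathbf A\rangle$. Integrate by parts and use the second identity with $\mathbf P=\mathbf A'\mathbf E$ and $\mathbf Q=\mathbf A'\nabla\psi$. Since $\mathbf A\mathbf A'=\mathbf I_d$, this proves (16).

Apply (16) with $\langle\mathbf E,\mathbf A\rangle=(\mathbf AU_i)_a$ and $\psi=\partial_{ia}f_{\mathbf A}$. By (15),
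$$\dot f=\mathbb E_{\mathbf A}\sum_{i,k}\dot\vartheta_i\vartheta_k\sum_{a,b}(\boldsymbol\Omega_{ik})_{ab}\,\partial_{ia}\partial_{kb}f_{\mathbf A},$$
where
$$\boldsymbol\Omega_{ik}=\frac{(U_i'U_k)\mathbf I_d-\mathbf AU_kU_i'\mathbf A'}{D-1}-\mathbb I[i=k]\,\mathbf I_d.$$
The score $\dot f/f$ is therefore the conditional expectation, given the data, of
$$\sum_{i,k}\frac{\dot\vartheta_i\vartheta_k}{\sigma_i\sigma_k}\big\langle\boldsymbol\Omega_{ik},\ \varepsilon_i\varepsilon_k'-\mathbb I[i=k]\,\mathbf I_d\big\rangle.$$
Given $\mathbf A$, the covariates and the $U_i$, this is a centered quadratic form in independent standard normal variables. Its variance is at most twice the squared Frobenius norm of its matrix. By Jensen's inequality, the information is at most $C\theta^4\sum_{i,k}\mathbb E\|\boldsymbol\Omega_{ik}\|_F^2$.

For $i\ne k$, we have $\mathbb E(U_i'U_k)^2=D$ and $\mathbb E(|\mathbf AU_i|^2\mid\mathbf A)=d$. Thus
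$$\mathbb E\|\boldsymbol\Omega_{ik}\|_F^2\le\frac{2(dD+d^2)}{(D-1)^2}\le\frac{Cd}D.$$
For $i=k$, the same order follows from
$$\mathbb E(|U|^2-D+1)^2\le2D+1,\qquad\mathbb E|\mathbf AU|^4\le3d^2.$$
These inequalities hold for $m=2$ because $U$ is standard normal. They hold for $m\ge3$ because $|U|^2=D$ and $\mathbf A$ is uniform.

The information is thus at most $Cn^2\theta^4d/D\le C(n\lambda)^2/q^m$. $\square$

### A.5 Proof of Theorem 2

We use a version in probability of the van Trees argument (Gill and Levit, 1995). Put $p'=p-K$, and let $I$ be the bound of Lemma 3. Give the coordinates of $\gamma$ independent densities proportional to $\cos^2(\pi\sqrt{p'}\,t/2)$ on $|t|\le1/\sqrt{p'}$. Each has Fisher information $\pi^2p'$. The gradient $\mathbf s$ in $\gamma$ of the joint log-density of $\gamma$ and the data satisfies
$$\mathbb E|\mathbf s|^2\le2p'(I+\pi^2p').$$

Let $\hat\gamma$ be any estimator, and let $h$ be the projection of $\gamma-\hat\gamma$ on the ball of radius $r$. Its divergence in $\gamma$ is nonnegative, and equals $p'$ when $|\gamma-\hat\gamma|<r$. The prior density vanishes on the boundary, so integration by parts gives
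$$p'\,\mathbb P(|\gamma-\hat\gamma|<r)\le\mathbb E\,\mathrm{div}\,h=-\mathbb E(h'\mathbf s)\le r\sqrt{2p'(I+\pi^2p')}.$$
Choose
$$r^2=\frac{p'}{32(I+\pi^2p')}\ge c\min(1,\rho).$$
Then $|\gamma-\hat\gamma|\ge r$ with probability at least $3/4$.

On the support of the prior, $|\gamma|\le1$, and
$$\ell(\mathbf B_\gamma,\mathbf B_{\tilde\gamma})=1-\frac{(1+\gamma'\tilde\gamma)^2}{(1+|\gamma|^2)(1+|\tilde\gamma|^2)}\ge\frac{|\gamma-\tilde\gamma|^2}4.$$
Given $\widetilde{\mathbf B}$, let $\hat\gamma$ minimize $\ell(\widetilde{\mathbf B},\mathbf B_{\hat\gamma})$ on this support. The triangle inequality gives $\ell(\widetilde{\mathbf B},\mathbf B_\gamma)\ge|\hat\gamma-\gamma|^2/16$.

With probability at least $1/2$, we thus have both $\mathbf A\in\mathcal A$ and $\ell(\widetilde{\mathbf B},\mathbf B_\gamma)\ge r^2/16$. Lemma 2 now gives the first assertion.

Suppose next that $n\le p'/2$. Fix all the matrices in $\mathcal A$. Draw the first column $\beta$ of $\mathbf B$ uniformly on the unit sphere of the coordinates $1,K+1,\dots,p$. In this coordinate space, let $\beta_\perp$ be the component of $\beta$ in the null space of the design. That null space has dimension $p'+1-n\ge n+1$. Hence $|\beta_\perp|^2\ge1/2$ with probability at least $1/2$.

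Replace $\beta_\perp$ by a uniform vector of the null space that is orthogonal to it and has the same norm. This gives a matrix $\mathbf B^\dagger$ that has the same joint law with the data as $\mathbf B$. When $|\beta_\perp|^2\ge1/2$, we have $\ell(\mathbf B,\mathbf B^\dagger)\ge3/4$. The loss of $\widetilde{\mathbf B}$ against one of these two matrices is then at least $3/16$. Therefore $\mathbb P(\ell(\widetilde{\mathbf B},\mathbf B)\ge3/16)\ge1/4$.

All the models used have $\mu=0$ and $\boldsymbol\Sigma=\mathbf I_p$. They are of the form (2) when $m=2$. $\square$

### A.6 Proof of Proposition 1

Use the model of Section 4 and condition on the $Q$ linear combinations. Let $\mathbf P_1$ and $\mathbf P_2$ be orthonormal bases for the spans of their coefficients on the blocks $\omega_1$ and $\mathbf v$ of the first group. Each basis has at most $Q$ columns.

Reveal $\mathbf A$, the covariates, the vectors $\mathbf P_1'\omega_1$ and $\mathbf P_2'\mathbf v$, and all responses outside the first group. The estimator is a function of these data.

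Given $\mathbf x$ and $\mathbf A$, the two projected blocks are jointly normal. They have identity covariance matrices and cross-covariance $\vartheta\mathbf P_2'\mathbf A\mathbf P_1$. Their joint covariance is at least $\mathbf I/2$. The information on $\vartheta$ is thus at most $4\|\mathbf P_2'\mathbf A\mathbf P_1\|_F^2$, whose expectation is at most $4Q^2/d$.

The information of the sample on each coordinate of $\gamma$ is consequently at most
$$I=4n\theta^2Q^2/d\le Cn\lambda Q^2/q^2.$$
The argument of Appendix A.5, with this value of $I$, gives the result. $\square$
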